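# Finding dense binary matchings in Monge matrices faster than they can be listed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be an $n\times n$ Monge matrix whose entries are integers of absolute value at most $W$ and can be read in constant time. We look for a minimum weight set of entries with a prescribed number in every row and column, to be returned as a disjoint union of submatrices. We prove three results. (A) A minimum weight perfect binary $k$-matching can be found in expected time $n^{1+o(1)}k^{1/5}\log^2(2W)$. (B) For arbitrary row and column sums with total $K$, expected time $n^{o(1)}(n+n^{2/3}K^{1/3})\log^2(2W)$ suffices. (C) For polynomially bounded entries and $K$ at least a large constant times $n$, the bound in (B) is optimal up to the factor $n^{o(1)}$. Earlier algorithms need time at least proportional to the number of chosen entries.

*Keywords:* Monge matrix; $k$-matching; Capacitated transportation; Matrix searching; Pseudo-lines; Minimum cost flow

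## 1. Introduction

A matrix $C=(c_{ij})$ is a *Monge matrix* if

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{for all } i<r,\ j<s. \tag{1}$$

The property survives transposing, passing to a submatrix, and adding a constant to a row or column. It often allows a problem to be solved without reading most of the input (see the survey [5]).

- The uncapacitated transportation problem is solved by the north-west corner rule [16].
- All row minima can be found in linear time [1].
- Entries of prescribed ranks can be selected from all rows in subquadratic time [2, 7, 18].

In this paper we determine how much of this advantage is left when the transportation problem has unit capacities.

### 1.1. Binary matchings

Given integers $a_1,\dots,a_n$ and $b_1,\dots,b_n$ with $\sum a_i=\sum b_j=K$, the *binary matching problem* is

$$\min\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\in\{0,1\}. \tag{2}$$

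We assume that (2) is feasible, which is easy to test [20]. If all $a_i$ and $b_j$ equal $k$, the solutions are the *perfect binary $k$-matchings*. Problem (2) is a discrete version of the capacity-constrained optimal transport of Korman and McCann [17].

Pferschy, Rudolf and Woeginger [19] showed that some optimal $k$-matching in a Monge matrix lies in a band of width $O(k)$ around the diagonal. They derived the time bounds $O((2k)^{4k}n)$ and $O(n^2k^2+kn^2\log n)$. Ćustić, Klinz and Woeginger [11] narrowed the band and extended the result to layered arrays.

For polynomially bounded entries, modern flow algorithms [4, 9] solve the problem on the band in time $(nk)^{1+o(1)}$, and the general problem (2) in time $n^{2+o(1)}$. The preprint [23] reduces the overhead to polylogarithmic factors. We know of no better bounds. For large $k$ they gain nothing from (1).

### 1.2. Results

To go below $K$, the solution has to be described compactly. A *block* is a product $I\times J$ of a set of rows and a set of columns, not necessarily consecutive. The *size* of a family of blocks is $\sum(|I|+|J|)$. We return an optimal solution as a disjoint union of blocks.

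Throughout, the entries are integers of absolute value at most $W\ge1$. Reading an entry and operating on $O(\log(nW))$-bit words take constant time. Randomization affects only the running time. For polynomially bounded $W$ the situation is as follows.

| Problem | Previous time | Theorem 4.3 | Theorem 5.1 |
|---|---|---|---|
| $k$-matching | about $nk$ | $n^{1+o(1)}k^{1/5}$ | – |
| Arbitrary sums | about $n^2$ | $n^{4/3+o(1)}$ | $\Omega(n^{4/3})$ |
| Total at most $K\ge K_0n$ | about $n^2$ | $n^{2/3+o(1)}K^{1/3}$ | $\Omega(n^{2/3}K^{1/3})$ |

Here $K_0$ is a constant. The lower bounds count the entries read, and they are unconditional. The gain concerns *finding* the solution. Listing its entries, or adding up their weights in a general Monge matrix, takes $O(K)$ further steps. For constant $k$, the linear time algorithm of [19] remains preferable.

### 1.3. Methods and related work

Without the column constraints, (2) asks for the $a_i$ smallest entries of every row $i$. For this *row selection* problem, Chan [7] obtained the exponent $4/3$ in general and $6/5$ for equal ranks, together with rank-sensitive variants and a lower bound. Our main point is that the column constraints cost almost nothing extra. We reduce (2) to $O(\log(nW))$ row selections with output in block form, and as many flow problems on blocks.

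Section 2 follows Chan's pseudo-line approach, with random sampling [10] and Dey's argument for levels [12]. We include proofs because we need the block form.

A block of *uncapacitated* arcs can be replaced by a star [13, 6]. This fails for unit capacities, since a star would allow a large flow between a single pair of nodes. Section 3 forces the flow through each star to spread out. It handles these side constraints by a potential reduction method in the style of [9], using the data structure of [8].

The outer iteration in Section 4 is a form of cost scaling [14]. It uses the fact that nonnegative Monge matrices have simple multiplicative approximations. Gorbachev [15] proves a finer statement of this kind.

### 1.4. Organization of the paper

Section 2 treats row selection, and Section 3 treats flows on blocks. Section 4 combines them into the matching algorithm. Section 5 contains the lower bound.

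## 2. Row selection

In this section we solve the following problem for a Monge matrix with $n$ columns and at most $n$ rows.

**Row Selection Problem**
Given ranks $1\le a_i\le n$, let $S$ consist of the $a_i$ smallest entries of each row $i$. Find the $a_i$-th smallest entry of each row, and partition the matrix into blocks, each contained in $S$ or disjoint from $S$.

We break ties by replacing $c_{ij}$ with $(n+1)c_{ij}+j$. By (1), the difference of two columns is monotone along the rows. Hence *if one column precedes another in the sorted orders of two rows, it does so in all rows between them*. The same holds with rows and columns exchanged, if ties are broken by index.

**Observation 2.1.** *Suppose a set of cells of a $p\times q$ array consists of $O(1)$ intervals in each row, for some order of the columns. Then it can be partitioned into blocks in time and size $O((p+q)\log(2q))$.*

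**Proof.** Split each interval into $O(\log(2q))$ dyadic intervals. Form one block for each dyadic interval that is used. □

Put $\varphi(p,q)=(pq)^{2/3}+p+q$.

**Lemma 2.2.** *A $p\times q$ Monge matrix with $p,q\le n$ can be partitioned into blocks, each with only positive or only nonpositive entries, in size and expected time $n^{o(1)}\varphi(p,q)$.*

**Proof.** Let $n$ be large, $s=\lceil2^{\sqrt{\log n}}\rceil$ and $\lambda=6\ln n$. By transposing, assume $p\le q$. If $q<s^3$, use single cells.

Otherwise draw $s$ rows independently at random, and add two dummy rows with entries $-\infty$ and $+\infty$. In each column, sort these rows by their entries. The *type* of a column consists of the set of these rows with nonpositive entry, the last row $i^-$ in this set, and the first row $i^+$ outside it.

As we pass through the columns, the order changes by at most $\binom s2$ adjacent transpositions in total. Each transposition creates at most three new possible types. So there are at most $s+1+3\binom s2\le2s^2$ types. We divide the columns into at most $3s^2$ groups, each of one type and with at most $2q/s^2$ members.

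Consider a group with extreme columns $j_1,j_2$. A row that equals or precedes $i^-$ in both $j_1$ and $j_2$ is nonpositive on the whole group. A row that equals or follows $i^+$ in both is positive on the whole group. This gives two blocks. The remaining rows are called *open*, and we recurse on them and the group.

The set of open rows is determined by $(i^-,i^+,j_1,j_2)$ and contains no sampled row. There are at most $(n+2)^2n^2$ such quadruples. A fixed set of more than $\lambda p/s$ rows is missed by the sample with probability at most $e^{-\lambda}$. Thus, with probability at least $1/2$, every group has at most $\lambda p/s$ open rows. We resample until this is so.

One call takes expected time $s^{O(1)}(p+q)$. The values of $\varphi$ on its subproblems sum to at most

$$3s^2(2\lambda pq/s^3)^{2/3}+3\lambda sp+6q=O(\lambda)\,\varphi(p,q),$$

because $s^3p\le q^2$ implies $sp\le(pq)^{2/3}$. The product $pq$ shrinks by a factor of at least $s$ in each call, so the depth is $O(\sqrt{\log n})$. The total overhead is $s^{O(1)}\lambda^{O(\sqrt{\log n})}=n^{o(1)}$. □

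**Corollary 2.3.** *Row selection in a $p\times q$ submatrix takes size $n^{o(1)}\varphi(p,q)$ and expected time $n^{o(1)}\varphi(p,q)\log(2W)$.*

**Proof.** For thresholds $t_i$, apply Lemma 2.2 to $(c_{ij}-t_i)$. The blocks give the number of entries at most $t_i$ in every row. Perform binary searches for all the $t_i$ simultaneously. □

To improve on this, we bound how fast the selected columns can change. Let $F_i(r)$ be the set of columns of the $r$ smallest entries in row $i$. It is empty for $r\le0$ and contains all columns for large $r$. Call a row interval $[i,i']$ *$(r,\delta)$-bad* if $|F_i(r)\setminus F_{i'}(r)|>\delta$.

We need one known fact. In a simple arrangement of $x$-monotone pseudo-lines, two vertices on four distinct pseudo-lines form a *diamond* if each lies between the two pseudo-lines that define the other. A diamond-free set of vertices in an arrangement of $q$ pseudo-lines has at most $3q$ elements (Tamaki and Tokuyama [22]; see also [21]).

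**Lemma 2.4.** *Let $r,\delta\ge1$ be integers. In a Monge matrix with $q$ columns, a family of $(r,\delta)$-bad intervals that overlap only in endpoints has at most*

$$\min\{\,qr/\delta^2,\ 16(q/\delta)^{4/3}\,\}$$

*members.*

**Proof.** When we move to a later row, every column that leaves $F(r)$ has a smaller index than every column that enters. So the sum of the indices in $F(r)$ never decreases, and it grows by more than $\delta^2$ over a bad interval. This sum is at most $qr$, which gives the first bound.

For the second bound, refine the sequence of row orders to a sequence of adjacent swaps in which every pair of columns is swapped exactly once. This is a simple pseudo-line arrangement whose vertices are the swaps. A swap of positions $r'$ and $r'+1$ has *level* $r'$. Let $E$ be the number of swaps with $|r'-r|\le\delta/2$. This range has between $\delta$ and $2\delta$ levels.

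The number $|F_i(r')\setminus F_{i'}(r')|$ changes by at most one when $r'$ changes by one. Hence each bad interval contains at least $\delta/2$ swaps on every level of the range, and at least $\delta^2/2$ in all. It suffices to show $E\le8\delta^{2/3}q^{4/3}$.

For a swap $\sigma$ of level $r'$, let $g_\sigma$ be the change in the indicator vector of the first $r'$ columns. Let $m_\sigma$ be the average of this vector before and after the swap. Put $\Omega=\sum_\sigma g_\sigma m_\sigma^{T}$, summed over our $E$ swaps.

Each level contributes at most 2 in absolute value to an entry $\Omega_{jl}$. Indeed, for $j\ne l$, the swap of $j$ with $l$ contributes at most $1/2$. The other swaps of $j$ on this level contribute $0$ while $j$ precedes $l$, and alternately $+1$ and $-1$ while $l$ precedes $j$. For $j=l$ the contributions are $\pm1/2$ with alternating signs. Therefore

$$\Big|\sum_{\sigma,\tau}\langle g_\sigma,m_\tau\rangle\langle g_\tau,m_\sigma\rangle\Big|=|\operatorname{tr}\Omega^2|\le16\delta^2q^2 .$$

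If $\sigma$ occurs before $\tau$, then $\langle g_\sigma,m_\tau\rangle\ge0\ge\langle g_\tau,m_\sigma\rangle$, since no pair is swapped twice. The terms with $\sigma=\tau$ vanish, and a diamond gives two terms equal to $-1$. So there are at most $8\delta^2q^2$ diamonds among our swaps.

We may assume $E\ge4q$. Keep each pseudo-line with probability $\pi=4q/E$, and delete one vertex from each surviving diamond. Taking expectations gives $\pi^2E-8\pi^4\delta^2q^2\le3\pi q$. This says $E^3\le512\,\delta^2q^4$. □

From now on, let

$$B=\begin{cases}nk^{1/5}&\text{if all } a_i \text{ equal } k,\\ n+n^{2/3}K^{1/3}&\text{in general, where } K=\sum a_i.\end{cases}\tag{3}$$

**Theorem 2.5.** *For an integer Monge matrix, the row selection problem can be solved with blocks of size $n^{o(1)}B$ in expected time $n^{o(1)}B\log(2W)$.*

**Proof.** Fix an integer $0\le k\le n$. We proceed in stages indexed by decreasing powers of two $D$. At stage $D$ the rows are divided into intervals, called *slabs*. Each slab has disjoint column sets $\mathrm{Low}$ and $\mathrm{Mid}$ with $|\mathrm{Mid}|\le6D$ such that, for all its rows $i$,

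$$\mathrm{Low}\subseteq F_i(k-D),\qquad F_i(k+D)\subseteq \mathrm{Low}\cup \mathrm{Mid}. \tag{4}$$

We start at the least $D\ge n$, with one slab and all columns in $\mathrm{Mid}$.

*From stage $2D$ to stage $D$.* Call a subinterval of a slab *good* if it is neither $(k-2D,D)$-bad nor $(k+2D,D)$-bad. By (4), this can be tested in $O(D)$ time by selecting within $\mathrm{Mid}$.

Starting at the first row $i$ of the slab, use binary search to find $i'$ such that $[i,i']$ is good and either $[i,i'+1]$ is not good or the slab ends at $i'$. No monotonicity is needed for this. Make $[i,i']$ a new slab, and continue at $i'+1$. Define the new sets by

$$\mathrm{Low}'=F_i(k-2D)\cap F_{i'}(k-2D),\qquad \mathrm{Low}'\cup\mathrm{Mid}'=F_i(k+2D)\cup F_{i'}(k+2D).$$

Goodness gives $|\mathrm{Mid}'|\le6D$. A column outside $\mathrm{Low}'\cup\mathrm{Mid}'$ is preceded by at least $k+D$ common columns in rows $i$ and $i'$, and hence throughout $[i,i']$. Likewise, a column in $\mathrm{Low}'$ precedes, throughout $[i,i']$, everything outside $F_i(k-2D)\cup F_{i'}(k-2D)$. That set has at most $k-D$ members. Thus (4) holds again.

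The columns that leave $\mathrm{Mid}$ form two blocks with the new slab, one joining $\mathrm{Low}$ and one discarded. If stage $D$ has $N_D$ slabs, it takes time $O(n+DN_D\log n)$, including the output of these blocks.

*The number of slabs.* Every cut produces a bad interval. The first bound of Lemma 2.4 gives $N_D=O(n/D)$ for $D\ge k/2$.

For $k\ge1$, let $D_0$ be the least power of two with $D_0\ge k$. Stage $D_0$ has $O(n/k)$ slabs, each with $\mathrm{Low}=\emptyset$ and $|\mathrm{Mid}|\le12k$. All later tests take place inside these submatrices. The second bound of Lemma 2.4 now gives

$$N_D=O\big((n/k)(k/D)^{4/3}\big)\qquad\text{for } D\le D_0 .$$

*Equal ranks.* Stop at $D=\Theta(k^{2/5})$. Apply Corollary 2.3 to each slab and its set $\mathrm{Mid}$, with rank $k-|\mathrm{Low}|$. By concavity, the values of $\varphi$ sum to

$$O\big(n+DN_D+N_D^{1/3}(nD)^{2/3}\big)=O\big(n(k/D)^{1/3}+nk^{1/9}D^{2/9}\big)=O(nk^{1/5}).$$

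*Arbitrary ranks.* For each power of two $D$, treat separately the $m$ rows with $D/2<a_i\le D$. Run the construction with $k=0$ down to stage $D$, and apply Corollary 2.3 to the slabs. Since $m\le n$ and $mD\le2K$, the values of $\varphi$ sum to

$$O\big(n+(n/D)^{1/3}(mD)^{2/3}\big)=O\big(n+(n^2K)^{1/3}\big).\qquad\square$$

## 3. Flows on blocks

In this section we compute minimum cost flows in networks that are given by blocks. No Monge property is assumed.

**Block Flow Problem**
The network is a union of blocks $I\times J$. Each block stands for unit capacity arcs from every node of $I$ to every node of $J$, all with the same nonnegative integer cost. Given feasible integer demands, find a minimum cost flow and optimal node potentials.

We use three published tools, all for polynomially bounded data on $M$ arcs. An integer minimum cost flow can be computed in time $M^{1+o(1)}$ [4]. Shortest paths with negative lengths but no negative cycle can be computed within the same expected time [3]. The third tool is the fully dynamic minimum ratio cycle data structure, together with its dynamic-tree bookkeeping of the flow. We write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

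**Proposition 3.1** (Chen et al. [8, Section 3]). *There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with the following properties. It is given a digraph with $M$ arcs, costs $\gamma_e$, gradients $g_e$, lengths $\ell_e>0$ and parameters $0<\theta,\eta<1$. These numbers, and the reciprocals of $\ell_e,\theta,\eta$, are polynomially bounded. It maintains a circulation $f$ of unrestricted sign, initially zero, and the cost $\gamma\cdot f$, under two operations.*

- *Update$(e)$ returns $f_e$ and assigns new values to $g_e$ and $\ell_e$.*
- *Step either certifies that no circulation $\Delta\neq0$ has $g\cdot\Delta\le-\theta\|\Delta\|_\ell$, or adds to $f$ a circulation $\Delta$ with $g\cdot\Delta=-\kappa\theta\eta$ and $\|\Delta\|_\ell\le\eta$. It then returns the flow values of some arcs. These include every arc whose flow differs by more than $\eta/\ell_e$ from its last returned value.*

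*Any $t$ operations take time $(M+t)M^{o(1)}$.*

As in [8, 9], the real arithmetic in this section is carried out with polylogarithmically many bits.

The first lemma deals approximately with constraints that tie the flow on one arc to the flow on another.

**Lemma 3.2.** *Consider a digraph with $M$ arcs and polynomially bounded integer costs $\gamma_e$ and capacities $\mathrm{cap}_e\ge1$. Some arcs $e$ have a ratio constraint $f_e\le\rho_ef_{\pi(e)}$, where $M^{-O(1)}\le\rho_e\le2$ and the arc $\pi(e)$ has no ratio constraint. Let $-G^*$ be the minimum cost of a nonnegative circulation satisfying all capacity and ratio constraints, and suppose $G^*\ge1$. In time $M^{1+o(1)}$ one can find an integer circulation $f\ge0$ with*

$$\gamma\cdot f\le-G^*/8,\qquad f_e\le L\,\mathrm{cap}_e,\qquad f_e\le L\rho_e(f_{\pi(e)}+2)+1,$$

*where $L=O(\log M)$ and the last inequality refers to the arcs with a ratio constraint.*

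**Proof.** Let $f^*$ be an optimal circulation. We run the procedure below for every power of two $G$ between $1$ and $M^{O(1)}$, and keep the best result.

*The potential.* Put $\delta=1/(32M(1+\|\gamma\|_1))$. Let $\delta_e=\rho_e\delta$ for arcs with a ratio constraint, and $\delta_e=\delta$ for the others. Write $y_e=f_e+\delta_e$ and $y_0=1$. Consider the at most $3M$ quotients

$$\frac{\delta_e y_0}{y_e},\qquad \frac{y_e}{2\,\mathrm{cap}_e\,y_0},\qquad \frac{y_e}{\rho_ey_{\pi(e)}} .$$

Each such quotient $Q$ is a constant times $y_a/y_b$ for some indices $a=a(Q)$ and $b=b(Q)$. All of them are at most 1, both for $f=0$ and for $f=f^*$. Define

$$\Phi=\frac{28M}{G}\,\gamma\cdot f+\sum_Q\big(e^Q-3\ln y_{b(Q)}\big).$$

With $A_Q=Qe^Q$, the term of $Q$ has derivative $A_Q/y_a$ with respect to $y_a$, and $-(A_Q+3)/y_b$ with respect to $y_b$. Let $\ell_e(y)$ be the sum of the absolute values of these derivatives over all terms containing $y_e$.

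Let $\deg(e)$ be the number of those terms. The variable $y_e$ is the denominator of at least one quotient and the numerator of at most two. Hence

$$\ell_e(y)\ge\deg(e)/y_e. \tag{5}$$

We start at $f=0$, where $\Phi=O(M\log M)$. We decrease $\Phi$, keeping $y>0$, and stop when $\gamma\cdot f<-G/2$.

Before stopping, the sum $Z=\sum_Qe^Q$ satisfies $y_e\le2\,\mathrm{cap}_e\ln Z$ for all $e$. The definition of $\Phi$ then gives $Z\le O(M\log M)+9M\ln\ln Z$, so $Z=O(M\log M)$. Consequently

$$Q=O(\log M)\ \text{ for all } Q,\qquad \sum_QA_Q=O(M\log^2M),\qquad \Phi\ge-O(M\log M). \tag{6}$$

In particular, all $y_e$ and $1/y_e$ are polynomially bounded.

*A descent direction.* Let $\theta$ be a sufficiently small constant multiple of $1/\log^2M$. Suppose that $G\le G^*$ and that we have not stopped. We claim that $\Delta=f^*-f$ satisfies

$$\nabla\Phi\cdot\Delta+4\theta\|\Delta\|_{\ell(y)}<0. \tag{7}$$

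Put $t_e=(f^*_e+\delta_e)/y_e$ and $t_0=1$, so that $\Delta_e/y_e=t_e-1$. The term of $Q$ contributes at most

$$(1+4\theta)A_Qt_a-(1-4\theta)(A_Q+3)t_b+3+4\theta(2A_Q+3) \tag{8}$$

to the left side of (7). Since the quotient is at most 1 at $f^*$, we have $Qt_a\le t_b$, that is, $A_Qt_a\le e^Qt_b$. Moreover $2e^Q\le A_Q+3$, because $(2-Q)e^Q\le e$. For $4\theta\le1/3$, the first two summands of (8) therefore have a nonpositive sum, and (8) is at most $4+8\theta A_Q$.

By (6) and the choice of $\theta$, these contributions total at most $13M$. The cost term contributes at most $-14M$. This proves (7).

*Implementation.* Let $\eta$ be a sufficiently small constant multiple of $\kappa\theta/\log M$. We keep reference values $\bar y_e$, and give the data structure $g=\nabla\Phi(\bar y)$ and $\ell=\ell(\bar y)$. Whenever a returned flow value shows that $|y_e-\bar y_e|>\eta\bar y_e$, we *refresh* $e$. This means setting $\bar y_e=y_e$ and updating all arcs that share a term with $e$. An arc is refreshed at most once between two Steps.

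By (5), we have $|y_e-\bar y_e|\le2\eta\bar y_e$ before a Step and $|y_e-\bar y_e|\le3\eta\bar y_e$ during it. In this range each $A_Q$ changes by a factor $1\pm O(\eta\log M)$, by (6). Hence

$$|\partial_e\Phi(y)-g_e|\le\tfrac12\kappa\theta\,\ell_e,\qquad \ell_e(y)\ge\tfrac12\ell_e .$$

So every successful Step decreases $\Phi$ by at least $\kappa\theta\eta/2$, and by (6) there are $M^{1+o(1)}$ Steps. If $G\le G^*$, then (7) gives $g\cdot\Delta\le-\theta\|\Delta\|_\ell$, and no Step fails. If a Step fails, we abandon this value of $G$.

A refresh of $e$ needs $O(\deg(e))$ Updates. By (5), since the previous refresh, $e$ has contributed at least $\eta\deg(e)$ to the norms of the Steps. Each Step has norm at most $\eta$. Thus the number of Updates is at most a constant times the number of Steps.

*Rounding.* For $G^*/2<G\le G^*$ we obtain $\gamma\cdot f<-G^*/4$. All quotients are still $O(\log M)$ after the last Step.

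The circulation $f$ is a convex combination of integer circulations between $\lfloor f\rfloor$ and $\lceil f\rceil$. Since $f_e>-2\delta$, those with a negative entry have total weight at most $2M\delta$. All of them have cost within $\|\gamma\|_1$ of $\gamma\cdot f$. Hence one of the nonnegative ones costs at most $\gamma\cdot f+1/8\le-G^*/8$. A minimum cost flow computation finds such a circulation. The bounds on the quotients give the other two inequalities. □

The next lemma keeps residual networks small.

**Lemma 3.3.** *Given the row and column sums of a $p\times q$ binary matrix, one can construct a binary matrix with these sums whose ones and zeros are partitioned into blocks of size $O((p+q)\log(2q))$. The time is $p+q$ times a polylogarithmic factor.*

**Proof.** By the interchange argument of Ryser [20], the rows may be filled one at a time, each using columns with the largest remaining sums. Sort the columns by nonincreasing sum. Among columns tied at the last value that a row needs, choose the rightmost ones. The remaining sums then stay sorted, and the row uses at most two intervals. A search tree with interval decrements finds these intervals. Now apply Observation 2.1. □

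**Theorem 3.4.** *Let $M$ be the number of nodes plus the size of the blocks, and let the costs be polynomially bounded in $M$. In expected time $M^{1+o(1)}$ one can compute an optimal integer flow for the block flow problem, with its used and unused arcs partitioned into blocks. One also obtains integer potentials $z$ such that an arc $xy$ of cost $\gamma$ satisfies*

$$z_y-z_x\le\gamma\ \text{ if it is unused},\qquad z_y-z_x\ge\gamma\ \text{ if it is used}. \tag{9}$$

*Each $|z_x|$ is at most the number of nodes times the largest cost.*

**Proof.** Add a root, joined to and from every node by single arcs of large capacity. Give each of these a cost exceeding the sum of all other arc costs. Initially we route all demands through the root. An optimal flow does not use it.

We maintain an integer flow. For each block we store only the row and column sums of the flow in it, as these determine both its cost and its effect on the demands. Suppose the current cost exceeds the optimum by $G>0$. We show how to reduce it by $\Omega(G/\log^3M)$ in time $M^{1+o(1)}$. Then $O(\log^4M)$ rounds reach the optimum.

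*Step 1: stars that spread the flow.* By Lemma 3.3, the residual network consists of single arcs and of blocks of total size $O(M\log M)$, possibly with negative costs. It contains an integer circulation of cost $-G$.

We replace each residual block $I\times J$ of cost $\gamma$ by one gadget for each $d=1,2,4,\dots$, up to the first $d\ge|J|$. The gadget has two new nodes $h,h'$ and the following arcs:

- arcs $ih$ for $i\in I$, of capacity $d$ and cost 0;
- an arc $hh'$, of capacity $|I||J|$ and cost $\gamma$;
- arcs $h'j$ for $j\in J$, of capacity $|I|$ and cost 0, with the ratio constraint $f_{h'j}\le(2/d)f_{hh'}$.

The circulation of cost $-G$ can be routed in this network. If node $i$ sends more than $d/2$ and at most $d$ units into the block, route all of them through gadget $d$. If $p$ nodes use this gadget, then $f_{hh'}\ge pd/2$ and $f_{h'j}\le p$, so the ratio constraints hold.

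Lemma 3.2 now gives an integer circulation $f$ of cost at most $-G/8$. In a gadget with $T=f_{hh'}\ge1$, assign the flow $f_{ih}f_{h'j}/T$ to the pair $(i,j)$. This preserves the row and column sums, and

$$\frac{f_{ih}f_{h'j}}{T}\le f_{ih}\Big(\frac{6L}{d}+\frac1T\Big)\le6L^2+1 .$$

Summing over the gadgets gives a circulation in the residual network that exceeds the capacities by a factor of at most an integer $H=O(\log^3M)$. Divide it by $32H$. The resulting implicit circulation $x$ uses at most $1/32$ of each capacity and costs at most $-G/(256H)$.

*Step 2: restoring integrality.* Let $u_i$ and $v_j$ be the row and column sums of $x$ in a residual block. Group the rows with $u_i>0$ by $\lfloor\log_2u_i\rfloor$, and the columns likewise. There are $O(\log M)$ groups of each kind.

For a row group $P$ and a column group $R$, compute the total flow $T$ of $x$ on $P\times R$ from the gadgets. Represent $P\times R$ by a star with a central arc carrying $T$, and with flows

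$$u_i'=Tu_i\Big/\sum_{l\in P}u_l,\qquad v'_j=Tv_j\Big/\sum_{l\in R}v_l$$

on the outer arcs. These stars and the single arcs carry a circulation with the same cost as $x$. Since $T\le|P||R|/32$,

$$\max_i u'_i\cdot\max_j v'_j\le\frac{4T^2}{|P||R|}\le\frac T8 . \tag{10}$$

A minimum cost flow computation rounds every value of this circulation up or down, without increasing the cost. Single arcs stay within their capacities. We claim that the rounded values $u'',v'',T''$ of each star are the sums of a binary matrix on $P\times R$.

If $\max u'_i\le1$, every row sends at most one unit, and we may distribute these units among the columns as required. The case $\max v'_j\le1$ is symmetric. Otherwise (10) gives $T>8$, and

$$u''_iv''_j\le4\max u'\cdot\max v'\le T/2\le T''.$$

So $(u''_iv''_j/T'')$ has the required sums and has entries in $[0,1]$. By the integrality of flows, a binary matrix with these sums exists.

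The sets $P\times R$ are disjoint. Hence the rounded circulation is realizable in the residual network, and we update the stored sums accordingly. This completes the round.

*Step 3: potentials.* At the optimum, delete the root and apply Lemma 3.3 once more. Replace every residual block by an ordinary star with the same path lengths. There is no negative cycle. The distances from a new source, joined to all original nodes at length zero, satisfy (9) and the stated bound. □

## 4. Minimum weight binary matchings

In this section we solve (2) by improving a vector $v$ of integer column prices. Rows with $a_i=0$ are deleted. We identify binary matrices with sets of cells, and write $\deg_jX$ for the number of cells of $X$ in column $j$. Define

$$h(v)=\min_X\Big\{c(X)+\sum_jv_j(b_j-\deg_jX)\Big\}, \tag{11}$$

where $X$ ranges over all sets with the prescribed *row* sums. The *gap* of $v$ is the optimum of (2) minus $h(v)$. It is a nonnegative integer.

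The minimum in (11) is attained by the row selection $S$ of the Monge matrix $(c_{ij}-v_j)$. Let $u_i$ be the $a_i$-th smallest entry in row $i$ of this matrix, and put $r_{ij}=c_{ij}-u_i-v_j$. Then $r$ is a Monge matrix, nonpositive on $S$ and nonnegative elsewhere. For every $X$ with the prescribed row sums,

$$c(X)+\sum_jv_j(b_j-\deg_jX)=h(v)+|r|(X\triangle S), \tag{12}$$

where $|r|(\cdot)$ denotes the sum of the $|r_{ij}|$ over a set of cells. In particular, the gap is the minimum of $|r|(X\triangle S)$ over the feasible solutions $X$ of (2).

Finding this minimum is a flow problem, but its costs vary within the blocks of the selection. The next lemma makes them constant at a small loss.

**Lemma 4.1.** *Let $R$ be a nonnegative integer $p\times q$ Monge matrix with $p,q\le n$. Let $O(\log n)$ nonnegative thresholds be given, including 0. There are integers $s_{ij}$ with $R_{ij}/3\le s_{ij}\le R_{ij}$ such that, in time $(p+q)\log^{O(1)}n$, one can partition $R$ into blocks on which the largest threshold not exceeding $s_{ij}$ is constant, and compute these constants.*

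**Proof.** Subtract the row minima $\alpha_i$, and then the column minima $\beta_j$ of the result. Both are found in linear time [1]. This gives $R_{ij}=\alpha_i+\beta_j+d_{ij}$, where all terms are nonnegative and $d$ is a Monge matrix with a zero in every row and column. Put $s_{ij}=\max\{\alpha_i,\beta_j,d_{ij}\}$.

Each row of $d$ is nondecreasing as we move away from any of its zeros. To see this, let $d_{ij_0}=0$ and $j_0<j<j'$, and choose $i'$ with $d_{i'j}=0$. If $i'>i$, then (1) gives $d_{ij}+d_{i'j'}\le d_{ij'}$. If $i'<i$, then (1) gives $d_{i'j_0}+d_{ij}\le0$. In both cases, and trivially for $i'=i$, we get $d_{ij}\le d_{ij'}$. The left side is symmetric.

Thus the cells of a row in which $d_{ij}$ rounds down to a given threshold form at most two intervals. These are found by binary search. Group the rows by their rounded $\alpha_i$ and the columns by their rounded $\beta_j$. Apply Observation 2.1 to each pair of groups and each threshold. □

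**Lemma 4.2.** *Suppose we are given integer prices $v$, bounded by $n^{O(1)}W$, and an integer $1\le\Gamma\le2n^2W$ that is at least their gap. In expected time $n^{o(1)}B\log(2W)$ one can find integer prices with gap at most $11\Gamma/12$ that differ from $v$ by at most $4n\Gamma$ in each coordinate. If the gap of $v$ is zero and $\Gamma=1$, one also obtains an optimal solution of (2) in block form.*

**Proof.** Compute $S$ and $u$ by Theorem 2.5. On a block outside $S$, the matrix $|r|$ is nonnegative and Monge. On a block inside $S$, the same is true after reversing the columns.

Put $\varepsilon=\lceil\Gamma/(6n^2)\rceil$. Apply Lemma 4.1 to every block, with the thresholds $0,\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending at the first one that is at least $\Gamma$. Let $w_{ij}\le|r_{ij}|$ be the resulting rounded values. They are constant on blocks of total size $n^{o(1)}B$.

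Every cell satisfies $w_{ij}\ge\Gamma$, or $w_{ij}\ge|r_{ij}|/6$, or $|r_{ij}|\le3(\varepsilon-1)<\Gamma/(2n^2)$. Hence every set $Z$ of cells satisfies

$$w(Z)\ge\min\{\Gamma,\ |r|(Z)/6-\Gamma/12\}. \tag{13}$$

Form a network on the rows and columns. A cell $(i,j)\notin S$ is an arc from $i$ to $j$, and a cell in $S$ is an arc from $j$ to $i$. Its cost is $w_{ij}$. Rows have demand zero, and column $j$ requires net inflow $b_j-\deg_jS$. The integer flows are exactly the sets $X\triangle S$ with $X$ feasible for (2).

After division by $\varepsilon$, the costs are integers of size $O(n^2)$. Theorem 3.4 gives an optimal flow $Y$ and, after scaling back, potentials $z$ with $|z|\le4n\Gamma$. If $G\le\Gamma$ denotes the gap of $v$, then (13) yields

$$w(Y)\ge G/6-\Gamma/12 .$$

For an arc $e$, let $\nabla z_e$ be the potential of its head minus that of its tail. By (9), the set $Y$ minimizes $\sum_{e\in Z}(w_e-\nabla z_e)$ over *all* sets $Z$ of arcs. Take $Z=X\triangle S$, where $X$ is any set with the prescribed row sums. Then $Y$ and $Z$ are both balanced at the rows, so

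$$w(Z)-\sum_jz_j(\deg_jX-\deg_jS)\ \ge\ w(Y)-\sum_jz_j(b_j-\deg_jS).$$

Put $v'_j=v_j+z_j$. Together with (12) and $w\le|r|$, the last inequality gives

$$c(X)+\sum_jv'_j(b_j-\deg_jX)\ge h(v)+w(Y).$$

Thus $h(v')\ge h(v)+w(Y)$, and the gap of $v'$ is at most $5G/6+\Gamma/12\le11\Gamma/12$.

Finally, let $G=0$ and $\Gamma=1$. Then $w(Y)=0$. The thresholds are 0 and 1, so $w_{ij}=0$ only if $r_{ij}=0$. By (12), the set $S\triangle Y$ is optimal. It consists of the used arcs outside $S$ and the unused arcs inside $S$, which Theorem 3.4 provides as blocks. □

We start with $v=0$ and $\Gamma=2n^2W$, and repeat Lemma 4.2, each time replacing $\Gamma$ by $\lfloor11\Gamma/12\rfloor$. The prices stay bounded by $O(n^3W)$. After $O(\log(nW))$ rounds the gap is zero, and one more round with $\Gamma=1$ produces the solution. This proves our main result.

**Theorem 4.3.** *Let $C$ be an $n\times n$ Monge matrix whose entries are integers of absolute value at most $W$ and can be read in constant time. For any feasible row and column sums with total $K$, an optimal solution of (2) can be computed, as a disjoint union of blocks, in expected time*

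$$n^{o(1)}\big(n+n^{2/3}K^{1/3}\big)\log^2(2W).$$

*If all row sums equal $k$, and in particular for perfect binary $k$-matchings, the expected time is*

$$n^{1+o(1)}k^{1/5}\log^2(2W).$$

**Remark 4.4.** (1) The output has size $n^{o(1)}B$. The algorithm also returns the prices $u$ and $v$, which are optimal for the dual of (2).

(2) For the quadratic transport cost $c_{ij}=(s_i-t_j)^2$, with sorted integer points $s_i$ and $t_j$ given explicitly, the weight of a block $I\times J$ can be computed in $O(|I|+|J|)$ time. In this case the optimal value is obtained within the bounds of Theorem 4.3 as well.

## 5. A lower bound

In this section we show that the first bound of Theorem 4.3 has the right exponents. As in the lower bound for selection [7], the obstacle is a configuration with many incidences between points and lines. Here we must also make sure that the row and column sums do not reveal the answer.

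**Theorem 5.1.** *There is a constant $K_0$ such that the following holds for $K_0n\le K\le n^2$. Suppose a randomized algorithm solves (2) with probability at least $2/3$ for every $n\times n$ Monge matrix with polynomially bounded integer entries and all feasible sums of total at most $K$. Then on some instance it reads $\Omega(n^{2/3}K^{1/3})$ entries in expectation, whatever its output format.*

**Proof.** Let $t$ be the largest integer with $N=2t^3\le K/n$. Take the standard grid configuration of $N$ points $(x,y)$ and $N$ lines $y=\alpha x+\beta$, with

$$x,\alpha\in\{1,\dots,t\},\qquad y,\beta\in\{1,\dots,2t^2\}.$$

Every line with $\beta\le t^2$ contains $t$ of the points, so there are at least $t^4$ incidences.

We first make all slopes distinct by the substitution

$$(\alpha,\beta)\mapsto(\alpha+\varepsilon\beta,\ \beta),\qquad (x,y)\mapsto(x,y)/(1-\varepsilon x),\qquad\varepsilon=1/(4t^2).$$

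We then make all abscissas distinct by

$$(x,y)\mapsto(x+\eta y,\ y),\qquad(\alpha,\beta)\mapsto(\alpha,\beta)/(1+\eta\alpha),$$

where $\eta$ is a sufficiently small inverse power of $t$. Each substitution multiplies $y-\alpha x-\beta$ by a positive number, and the second keeps the slopes distinct.

Order the lines by slope and the points by abscissa, and form the matrix

$$y_j-\alpha_ix_j-\beta_i=\tfrac12(x_j-\alpha_i)^2+p_j+q_i,\qquad p_j=y_j-\tfrac12x_j^2,\quad q_i=-\beta_i-\tfrac12\alpha_i^2 .$$

Take $\lceil n/N\rceil$ copies of the data $(\alpha_i,q_i)$ and $(x_j,p_j)$. In copy number $l$, add $lR$ to all $\alpha_i$ and $x_j$, where $R$ is a large power of $t$. Use the right-hand formula for all pairs of a row and a column, and keep the first $n$ rows and columns.

The resulting matrix satisfies (1) strictly. It is positive outside the diagonal $N\times N$ blocks. At least $n/(2N)$ of these blocks are complete, so it has at least $nt/4$ zeros.

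All entries are rationals with polynomially bounded numerators and denominators. Multiply them by a large power of $n$ and round down. The zeros remain zeros. We may assume that all other entries have absolute value at least 2, and that every inequality (1) has slack at least 4.

Now replace each zero independently by $+1$ or $-1$. This gives at least $2^{nt/4}$ Monge matrices without zero entries. In each of them, the set $X$ of negative entries is the unique optimum of (2) for the row and column sums of $X$. Different sign choices give different sets $X$.

Every row and column sum of $X$ is at most $N$. So the total is at most $K$, and there are at most $(N+1)^{2n}$ possible vectors of sums. For large $K_0$ this number is at most $2^{nt/8}$. Hence some family $\mathcal F$ of at least $2^{nt/8}$ instances has the same sums and pairwise different unique optima.

Each entry takes at most two values on $\mathcal F$. A deterministic algorithm that reads $T$ entries therefore solves at most $2^T$ members of $\mathcal F$. A randomized algorithm that reads at most $T$ entries in expectation, stopped after $3T$ readings, still succeeds with probability at least $1/3$. Averaging over $\mathcal F$ gives $2^{3T}\ge|\mathcal F|/3$. Thus $T=\Omega(nt)=\Omega(n^{2/3}K^{1/3})$. □

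**Remark 5.2.** The instances in this proof have unequal sums, as they must in view of the second bound of Theorem 4.3. We do not know whether the exponent $1/5$ for $k$-matchings is optimal. By Section 4, a faster row selection algorithm for equal ranks with output in block form would improve it directly.
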